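# Learning a Sparse Model in Polynomial Time: A Sharp Lower Bound on the Support Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many features a polynomial-time algorithm needs to reach excess risk $\epsilon$ *when a very sparse optimal model exists*. Randomized sparsification and greedy selection use $O(1/\epsilon)$ features on the unit $\ell_1$ ball, whatever the sparsity $s$ of the optimum. We prove that, unless P = NP, for every $\gamma>0$: (i) no polynomial-time algorithm achieves support size $\mathrm{poly}(s,\log d)\,\epsilon^{-(1-\gamma)}$, even on noiseless data and with unrestricted output weights; and (ii) none achieves support size $\mathrm{poly}(s)\,\kappa^{1-\gamma}$ for least squares with condition number $\kappa$. The second statement proves a conjecture of Axiotis and Sviridenko under the weakest possible assumption. It was previously known under a form of the Small-Set Expansion Hypothesis. Both statements follow from one deterministic reduction, which is built on lossless expanders and does not use the PCP theorem.

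---

When each feature has a price, the support size of a linear model matters as much as the number of examples used to train it. Let $(\mathbf x,y)\in[-1,1]^d\times[-1,1]$ follow a distribution $\mathcal P$, and write

$$L(\mathbf w)=\mathrm E[(\mathbf w^\top\mathbf x-y)^2],\qquad \mathrm{ER}(\mathbf w)=L(\mathbf w)-L(\mathbf w_*),$$

where $\mathbf w_*$ minimizes $L$ over the unit $\ell_1$ ball. Li, Yang, Zhang, and Jin (2017) use the term *support complexity* for the number of nonzero weights needed to get $\mathrm{ER}\le\epsilon$. Following Shalev-Shwartz, Srebro, and Zhang (2010), they solve the convex problem and then sample coordinates. This gives support complexity $O(1/\epsilon)$, and they improve the constant by adapting the sampling to $\mathcal P$.

The order $1/\epsilon$ is known to be tight, but the standard examples have no good sparse model at all. They say nothing about the case in which $\mathbf w_*$ has only $s\ll1/\epsilon$ nonzero entries, where exhaustive search returns $s$ features. Li et al. close by asking whether such sparsity can be exploited in the sample complexity. We study the same issue for the support complexity:

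1. Can an efficient algorithm use the sparsity of $\mathbf w_*$ to lower the exponent of $1/\epsilon$?
2. If the loss is strongly convex with condition number $\kappa$, then $O(s\kappa)$ features suffice (Axiotis and Sviridenko, 2021). Can the exponent of $\kappa$ be lowered?

We show that both answers are negative unless P = NP, even if the algorithm may lose an arbitrary polynomial in $s$. This needs more than ordinary hardness of approximation. The excluded support size $K$ must exceed any prescribed power of $s$. In addition, every $K$-sparse model must have squared error close to $1/K$, which is the largest error that sampling allows.

## Related Work

The $O(1/\epsilon)$ bound goes back to Maurey (Pisier, 1981). Natarajan (1995) proved that sparse least squares is NP-hard and gave a greedy guarantee that depends on the conditioning. Axiotis and Sviridenko (2021) obtained support size $O(s\kappa)$ for the restricted condition number, and conjectured that no polynomial-time algorithm achieves $O(s\kappa^{1-\gamma})$.

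The closest work is that of Lin, Mirrokni, and Woodruff (2026). They proved this conjecture for least squares under the randomized exact-volume Small-Set Expansion Hypothesis. We assume only P ≠ NP, or NP ≠ RP for randomized algorithms. We also allow any polynomial in $s$, and we use the full condition number, which is at least every restricted one.

Foster, Karloff, and Thaler (2015) showed that sparse regression remains hard when the support may grow by a factor $2^{\log^{1-\delta}d}$, assuming that NP has no randomized quasi-polynomial algorithms. Bhattiprolu (2026) proved almost polynomial hardness for the related $\ell_1\to\ell_2$ distortion problem. For lattices, Dinur, Kindler, Raz, and Safra (2003) obtained almost polynomial NP-hardness. Polynomial factors for lattices and codes have since been announced (OpenAI, 2026). These results do not determine the exponent of $1/\epsilon$ or of $\kappa$.

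Our proof is closest in design to that of Dinur et al.

- **Similarities.** Like them, we study sparse signed combinations of local assignments and shrink the local views recursively. The row-and-column test with a square-root recursion comes from work on short PCPs (Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2008).
- **Differences.** A test that separates *all* of $K$ superposed assignments needs a number of seeds that grows polynomially with $K$, and the honest solution pays for every seed. We separate only *most of the mass*, using the expanders of Guruswami, Umans, and Vadhan (2009), which need far fewer seeds. We then remove the resulting error by subtracting and pruning. That step, and the use of expanders as $\ell_1$ embeddings, are borrowed from sparse recovery (Berinde et al., 2008; Needell and Tropp, 2009).

## Learning a Sparse Model with Sharp Hardness Analysis

A vector is $K$-sparse if it has at most $K$ nonzero entries. Let $\mathbf e_1$ be the first standard basis vector. Both lower bounds rest on the following gap theorem.

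**Theorem 1.** *Fix $\alpha\in(0,1]$. A deterministic polynomial-time algorithm maps each 3-CNF formula of sufficiently large size $n$ to integers $s,K$ and a matrix $A$ with $d$ columns, such that $s\le K^\alpha$ and $n\le K\le\mathrm{poly}(n)$. The entries of $A$ lie in $\{0,\pm1\}$, with at most three nonzeros per row and at most $s$ per column. Moreover:*

- *If the formula is satisfiable, then $A\mathbf z=\mathbf e_1$ for some $s$-sparse $\mathbf z\in\{0,1\}^d$.*
- *Otherwise, $\|A\mathbf z-\mathbf e_1\|_2^2\ge 1/(sK)$ for every $K$-sparse $\mathbf z\in\mathbb R^d$.*

**Remark:** The second case places no restriction on the signs or magnitudes of the entries of $\mathbf z$.

We state the two consequences first and then describe the reduction.

### Learning under an $\ell_1$ Constraint

Let $\mathcal P$ be uniform on a data set given as input. An algorithm is *efficient* if its running time is polynomial in the input length and $1/\epsilon$.

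**Theorem 2.** *Fix $\gamma\in(0,1]$ and $C\ge1$. Suppose an efficient algorithm receives the data, $s$ and $\epsilon$. Suppose that, whenever some $s$-sparse $\mathbf w_*$ with $\|\mathbf w_*\|_1\le1$ has $L(\mathbf w_*)=0$, it returns $\widehat{\mathbf w}\in\mathbb R^d$ with*

$$\mathrm{ER}(\widehat{\mathbf w})\le\epsilon,\qquad \|\widehat{\mathbf w}\|_0\le C(s\log d)^C\epsilon^{-(1-\gamma)}.$$

*Then P = NP. If the algorithm is randomized and succeeds with probability at least $2/3$, then NP = RP.*

**Remark 1 (More examples do not help):** The data set can be sampled, so the theorem covers every polynomial-time learner that draws i.i.d. examples. No distribution dependent sparsification can improve the exponent in the worst case, even with full knowledge of $\mathcal P$.

**Remark 2 (Other predictors and losses):** Two extensions follow from the same proof. For Gaussian data with known covariance, selecting the features is hard even if any nonlinear function of them may then be used. For the absolute loss, support size $\mathrm{poly}(s,\log d)\,\epsilon^{-(2-\gamma)}$ is unattainable unless NP = RP. This matches the $O(1/\epsilon^2)$ sampling bound.

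### Learning with Strong Convexity

**Theorem 3.** *Fix $\gamma\in(0,1]$ and $C\ge1$. Suppose an efficient algorithm receives a rational matrix $X$ with $d$ linearly independent columns, a vector $\mathbf y$, and $s,\epsilon$. Suppose it returns $\widehat{\mathbf w}$ with*

$$\|X\widehat{\mathbf w}-\mathbf y\|_2^2\le\min_{\|\mathbf w\|_0\le s}\|X\mathbf w-\mathbf y\|_2^2+\epsilon,\qquad \|\widehat{\mathbf w}\|_0\le C\big(s\log(d/\epsilon)\big)^C\kappa^{1-\gamma},$$

*where $\kappa$ is the condition number of $X^\top X$. Then P = NP. For a randomized algorithm with success probability at least $2/3$, NP = RP.*

### The Reduction

**Measures.** A *measure* on a finite set is any real function on it; negative values are allowed. We write $\|\nu\|$ for its $\ell_1$ norm. Its image under a map $f$ is

$$([f]\nu)(y)=\sum_{x:f(x)=y}\nu(x).$$

Taking images increases neither the norm nor the support size. We often name a map by its formula, as in $[XH]\nu$. The *collision mass* of $\nu$ under $f$ is

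$$\delta(\nu,f)=\|\nu\|-\sum_y\max_{x:f(x)=y}|\nu(x)|.$$

Fix $M=2^k$ with $k\ge3$, and put $\ell=5k$. A family of maps $(f_p)$ is *$\xi$-lossless* if $\mathrm E_p\,\delta(\nu,f_p)\le\xi\|\nu\|$ for every $M$-sparse $\nu$. Here the seed $p$ is uniform.

**Lemma 1.** *Let $\mathbb F$ be the field of order $q=2^j$, where $j\le k$, and let $m=\lceil k/j\rceil$. For each $b$, one can construct $q^2$ matrices $H_p\in\mathbb F^{b\times2m}$ in time $\mathrm{poly}(b,M)$ such that, for every $a$, the maps $X\mapsto XH_p$ are $(abm/q)$-lossless on $\mathbb F^{a\times b}$.*

A hashed row occupies $2mj\le4k$ bits.

**Systems.** A *system* consists of three kinds of objects:

- *nodes* $u$, each with an $\mathbb F_2$-vector space $V_u$ of labels;
- *ports* $\pi$, each with a label set $\Omega_\pi\subseteq\mathbb F_2^\ell$, including a root port with label set $\{0\}$;
- *links* $(u,f,\pi)$, where $f:V_u\to\mathbb F_2^\ell$ is linear.

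Every node and port lies on a link. The *size* of the system is its number of links, and its *width* is $\max_u\dim V_u$. It is *satisfiable* if there are labels $x_u\in V_u$ and $y_\pi\in\Omega_\pi$ with $f(x_u)=y_\pi$ on every link.

A *$K$-sparse assignment* gives each node a $K$-sparse measure $\mu_u$ on $V_u$, and each port a measure $\nu_\pi$ on $\Omega_\pi$. The root must have mass $1$. The *defect* of the assignment is the maximum of $\|[f]\mu_u-\nu_\pi\|$ over all links.

A formula is easily encoded by a system of width $n$. To write one variable per label, we need width $O(\log n)$. Algorithm 1 reduces the width.

It uses the following operation. To *compare* two nodes through $\mathbb F_2$-linear maps $f,g$ into $\mathbb F^c$, take the matrices of Lemma 1 for row length $c$. For each such matrix $H$, add a port with label set $\mathbb F_2^\ell$, and link it to the two nodes by $f(\cdot)H$ and $g(\cdot)H$. Short strings are padded with zeros.

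> **Algorithm 1: Width Reduction**
>
> **Input:** an integer $t$ and a system of width at most $t\ell$.
>
> 1. Set $j=\lceil\max\{kt^{-0.1},4\log_2t\}\rceil$, $a=2\lceil\sqrt t\,\rceil$ and $b=\lceil\sqrt t\,\ell/j\rceil$. From Lemma 1, take matrices $H_p\in\mathbb F^{b\times2m}$ and, by transposition, $G_r\in\mathbb F^{2m\times a}$.
> 2. Pad every $V_u$ to $\mathbb F^{(a/2)\times b}$ with coordinates that its links ignore. Choose one link $\sigma_u$ at each node $u$.
> 3. For each link $\sigma=(u,f,\pi)$, write $f$ as a sum of maps $f_i$ of the individual rows, with values in $\mathbb F_2^\ell\subseteq\mathbb F^b$. Call $X\in\mathbb F^{a\times b}$ *valid* if
> $$X_{a/2+1}=f_1(X_1),\qquad X_{a/2+i}=X_{a/2+i-1}+f_i(X_i)\quad(2\le i\le a/2).$$
> Each equation involves a set $T$ of at most three rows. It defines an $\mathbb F_2$-subspace $\Omega_T$ of allowed values of $X_T$.
> 4. Create *column nodes* $(\sigma,p)$ with labels $W\in\mathbb F^{a\times2m}$. Create *row nodes* $(\sigma,r,T)$ with labels $(Z,Y)\in\mathbb F^{2m\times b}\times\Omega_T$.
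> 5. For all $\sigma,p,r,T,T'$, compare:
>    - (a) $(\sigma,p)$ and $(\sigma,r,T)$ through $(G_rW,W_T)$ and $(ZH_p,YH_p)$;
>    - (b) $(\sigma,r,T)$ and $(\sigma,r,T')$ through $(Z,Y_{T\cap T'})$;
>    - (c) $(\sigma,p)$ and $(\sigma_u,p)$ through the top half of $W$.
> 6. For each $\sigma$, take one row node with $a\in T$ and link it to $\pi$ by reading the first $\ell$ bits of row $a$. Delete the old nodes and links.

The intended labels are $W=XH_p$ and $(Z,Y)=(G_rX,X_T)$. Note that the last row of a valid matrix equals $f$ applied to its top half.

**Lemma 2.** *There is an absolute constant $t_0\ge2$ with the following property. Let $t_0\le t\le M^{1/4}$, and let the input of Algorithm 1 have size $S$. The algorithm runs in time $\mathrm{poly}(S,M)$, and:*

1. *Its output has width at most $\lfloor t^{2/3}\rfloor\ell$ and size at most $S\,t^{26}M^{6t^{-0.1}}$.*
2. *If the input is satisfiable, so is the output.*
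3. *If $5K\le M$ and the output has a $K$-sparse assignment of defect $\eta$, then the input has a $2K$-sparse assignment of defect at most $t^3\eta$.*

## Main Analysis

The collision mass $\delta(\nu,f)$ is the distance from $\nu$ to the set of measures on whose support $f$ is injective. A nearest such measure keeps one heaviest point in each fiber. Consequently,

$$|\delta(\nu,f)-\delta(\nu',f)|\le\|\nu-\nu'\|,\tag{1}$$

$$\|[f]\nu\|\ge\|\nu\|-2\delta(\nu,f),\tag{2}$$

$$\max\{\delta(\nu,f),\,\delta([f]\nu,g)\}\le\delta(\nu,g\circ f)\le2\delta(\nu,f)+\delta([f]\nu,g).\tag{3}$$

For the left side of (3), use a nearest measure for $g\circ f$. For the right side, use a nearest measure $\nu'$ for $f$, note that $\delta(\nu',g\circ f)=\delta([f]\nu',g)$, and apply (1) twice. By (2), every $\frac14$-lossless family satisfies

$$\|\nu\|\le2\,\mathrm E_p\|[f_p]\nu\|\qquad\text{for all $M$-sparse }\nu.\tag{4}$$

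### Proof of Lemma 1

We use the following case of Theorem 3.3 of Guruswami, Umans, and Vadhan (2009). Let $\mathbb F'$ be the field of order $q^2$, and let $E$ be irreducible of degree $b$ over $\mathbb F'$. For a polynomial $v$ of degree less than $b$ and $p\in\mathbb F'$, put

$$\phi_p(v)=\big((v^{q^i}\bmod E)(p)\big)_{0\le i<m}.$$

Then every set $B$ of at most $q^m$ such polynomials satisfies

$$\sum_p|\phi_p(B)|\ge\big(q^2-(b-1)(q-1)m\big)|B|.$$

The polynomial $E$ can be found in deterministic polynomial time (Shoup, 1990). The map $\phi_p$ is $\mathbb F$-linear, as observed by Cheraghchi (2010). Restricting it to polynomials with coefficients in $\mathbb F$ gives the matrix $H_p$.

First let $a=1$, and let $\nu$ be $M$-sparse. Since $q^m\ge M$, the theorem applies to each level set $B_\tau=\{v:|\nu(v)|>\tau\}$. Hence

$$\mathrm E_p\,\delta(\nu,\phi_p)=\int_0^\infty\big(|B_\tau|-\mathrm E_p|\phi_p(B_\tau)|\big)\,d\tau\le\frac{bm}{q}\|\nu\|.$$

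For general $a$ we may assume $\nu\ge0$, since $\delta$ depends only on $|\nu|$. For each $i$ and each value of the first $i-1$ rows, consider the marginal of row $i$ on the matrices with that prefix. Select one heaviest point of this marginal in each fiber of $\phi_p$, and mark the matrices whose row $i$ is not selected.

By the case $a=1$, the expected marked mass, summed over all $i$ and all prefixes, is at most $(abm/q)\|\nu\|$. Two distinct unmarked matrices have different hashes in the first row where they differ. ∎

### Proof of Lemma 2

The main step is the next lemma. It says that sparse row and column measures that nearly agree must come from one sparse measure on whole matrices. Its error bound does not depend on the norms of the measures.

**Lemma 3.** *Consider at most $a$ sets $T$ covering $\{1,\dots,a\}$, with nonempty sets $\Omega_T\subseteq\mathbb F^{T\times b}$. Call $X\in\mathbb F^{a\times b}$ valid if $X_T\in\Omega_T$ for all $T$. Let $\xi=1/(360a^4)$. Suppose that right multiplication by $H_p$ is $\xi$-lossless on matrices with at most $a+2m$ rows, and that left multiplication by $G_r$ is $\xi$-lossless on $\mathbb F^{a\times2m}$.*

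*Let $5K\le M$. Let $C_p$ be $K$-sparse measures on $\mathbb F^{a\times2m}$, and let $R_{r,T}$ be $K$-sparse measures on $\mathbb F^{2m\times b}\times\Omega_T$. Suppose that for all $p,r,T,T'$,*

$$\big\|[G_rW,W_T]C_p-[ZH_p,YH_p]R_{r,T}\big\|\le\eta,\tag{5}$$

$$\big\|[Z,Y_{T\cap T'}]R_{r,T}-[Z,Y_{T\cap T'}]R_{r,T'}\big\|\le\eta.\tag{6}$$

*Then there is a $2K$-sparse measure $\mu$ on valid matrices such that*

$$\mathrm E_p\|C_p-[XH_p]\mu\|\le722a^4\eta,\qquad\max_{r,T}\|R_{r,T}-[G_rX,X_T]\mu\|\le722a^4\eta.$$

*Proof.* Put $\Phi(\mu)=\mathrm E_p\|C_p-[XH_p]\mu\|$ and $N=\Phi(0)$. Steps 1–3 use only that the given measures are $M$-sparse.

*Step 1: $Z$ nearly determines $Y$.* By (4) and (5), for all $r$ and $T$,

$$\|R_{r,T}\|\le2(N+\eta).\tag{7}$$

Let $\mathrm{pr}$ denote projection of a pair onto its first component. By (3), (1) and (5), for every $p$,

$$\begin{aligned}
\delta(R_{r,T},Z)&\le\delta(R_{r,T},ZH_p)\\
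&\le2\delta\big(R_{r,T},(ZH_p,YH_p)\big)+\delta\big([ZH_p,YH_p]R_{r,T},\mathrm{pr}\big)\\
&\le2\delta\big(R_{r,T},(ZH_p,YH_p)\big)+\eta+\delta(C_p,G_rW).
\end{aligned}$$

The measure $R_{r,T}$ does not depend on $p$, and $C_p$ does not depend on $r$. Averaging over both seeds therefore gives

$$\mathrm E_r\,\delta(R_{r,T},Z)\le4\xi(N+\eta)+\eta+\xi N\le5(\xi N+\eta).$$

Set $\theta=6a(\xi N+\eta)$. We can fix a seed $r$ with

$$\sum_T\delta(R_{r,T},Z)+\mathrm E_p\,\delta(C_p,G_rW)\le\theta.\tag{8}$$

*Step 2: assembling valid matrices.* Let $\rho=[Z]R_{r,T_0}$ for one fixed $T_0$. By (6), every $[Z]R_{r,T}$ is within $\eta$ of $\rho$. By (8), $R_{r,T}$ is within $\theta$ of a measure supported on the graph of a function $Z\mapsto Y^T(Z)\in\Omega_T$. The $Z$-marginal of that measure is within $\theta+\eta$ of $\rho$. Thus

$$\|R_{r,T}-[Z,Y^T(Z)]\rho\|\le3\theta.\tag{9}$$

Consider the set of $Z$ for which $Y^T(Z)$ and $Y^{T'}(Z)$ disagree on $T\cap T'$. Twice its $|\rho|$-mass equals the distance between the two graph measures after projection to $(Z,Y_{T\cap T'})$. By (6) and (9), this distance is at most $7\theta$.

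Delete these sets from $\rho$, for all pairs $T,T'$, and call the result $\rho'$. Then $\|\rho-\rho'\|\le2a^2\theta$. For each $Z$ in the support of $\rho'$, the pieces $Y^T(Z)$ fit together into a valid matrix $X(Z)$. Define $\mu_1=[X(Z)]\rho'$. Its support is no larger than that of $R_{r,T_0}$.

*Step 3: $\mu_1$ explains the columns.* Consider the following measures on pairs $(P,W)$:

$$U_p=[G_rW,W]C_p,\qquad U'_p=[ZH_p,X(Z)H_p]\rho'.$$

By (5) and (9), for every $T$,

$$\|[P,W_T](U_p-U'_p)\|\le\eta+3\theta+2a^2\theta\le6a^2\theta.$$

Put $\delta_p=\delta(U_p,P)+\delta(U'_p,P)$. By (3), $\delta_p\le\delta(C_p,G_rW)+\delta(\rho',ZH_p)$. Since $\rho'$ does not depend on $p$, (7) and (8) give

$$\mathrm E_p\delta_p\le\theta+2\xi(N+\eta)\le2\theta.$$

If two measures $U,U'$ each have at most one atom above every $P$, then

$$\|U-U'\|\le\sum_T\|[P,W_T](U-U')\|.$$

Indeed, both sides split over $P$, and two different values of $W$ differ on some $T$. Applying this to nearest such measures for $U_p$ and $U'_p$ gives

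$$\|U_p-U'_p\|\le6a^3\theta+(a+1)\delta_p.$$

Projecting onto $W$ and averaging over $p$, we obtain

$$\Phi(\mu_1)\le10a^3\theta=60a^4(\xi N+\eta).\tag{10}$$

*Step 4: removing the term $\xi N$.* Let $\mu$ minimize $\Phi$ among $2K$-sparse measures on valid matrices. The minimum exists, since it is a distance to a finite union of finite-dimensional subspaces.

Subtract $[XH_p]\mu$ from each $C_p$, and $[G_rX,X_T]\mu$ from each $R_{r,T}$. The residual measures are $3K$-sparse and live on the same label sets. They still satisfy (5) and (6), because $G_r(XH_p)=(G_rX)H_p$. Apply Steps 1–3 to them and add the resulting measure to $\mu$. This gives a $5K$-sparse measure $\mu'$ on valid matrices with

$$\Phi(\mu')\le60a^4\big(\xi\Phi(\mu)+\eta\big).\tag{11}$$

Let $\mu''$ keep the $2K$ atoms of $\mu'$ of largest magnitude. We claim that

$$\|\mu'-\mu''\|\le2\Phi(\mu').\tag{12}$$

We may assume $\mu''\ne\mu'$. Let $\tau$ be the smallest retained magnitude, and put $\nu=\min(|\mu'|,\tau)$ pointwise. Then $\|\nu\|=2K\tau+\|\mu'-\mu''\|$. The function $\min(|\cdot|,\tau)$ satisfies the triangle inequality, and $C_p$ is $K$-sparse. Therefore

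$$\|\nu\|-2\delta(\nu,XH_p)\le\sum_W\min\big(|([XH_p]\mu')(W)|,\tau\big)\le K\tau+\|C_p-[XH_p]\mu'\|.$$

Averaging over $p$ gives $\|\nu\|/2\le K\tau+\Phi(\mu')$, which is (12).

By the minimality of $\mu$, (12) and (11),

$$\Phi(\mu)\le\Phi(\mu'')\le3\Phi(\mu')\le\tfrac12\Phi(\mu)+180a^4\eta.$$

Hence $\Phi(\mu)\le360a^4\eta$. Applying (7) to the residual measures gives the bound for the rows. ∎

We now prove Lemma 2. All estimates hold once $t_0$ is large enough.

*Parameters.* We have $j\le k$, $a=O(t^{0.5})$, $b=O(t^{0.6})$, $m=O(t^{0.1})$, and

$$t^4\le q\le2t^4M^{t^{-0.1}}.$$

By Lemma 1, the families $H_p$ and $G_r$ are $O(t^{-2.8})$-lossless on the shapes in Lemma 3. This error is below $1/(360a^4)$. Each comparison takes place in a space $\mathbb F^c$ with $c\le t$, so its hash family is $\frac14$-lossless.

*Part 1.* A column label has at most $4ak=O(t^{0.5}\ell)$ bits. A row label has at most $(2m+3)bj=O(t^{0.6}\ell)$ bits. This gives the width bound. Each old link produces at most $3a^2q^4$ comparisons of $2q^2$ links each, and one further link. The total is at most $7a^2q^6\le t^{26}M^{6t^{-0.1}}$. The running time follows from these bounds and Lemma 1.

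*Part 2.* For each link at $u$, extend the satisfying label of $u$ to a valid matrix and use the intended labels. The two sides of every comparison then agree, and this determines labels for the new ports.

*Part 3.* In any comparison, the difference of the two image measures is $2K$-sparse, and each of its hashes has norm at most $2\eta$. By (4), the two images are within $4\eta$ of each other.

Comparisons (a) and (b) therefore let us apply Lemma 3, with $4\eta$ in place of $\eta$, to each old link $\sigma=(u,f,\pi)$. We obtain a $2K$-sparse measure on valid matrices, with errors at most $\zeta=2888a^4\eta$. Let $\mu_\sigma$ be its image on the top half.

The last row of a valid matrix is $f$ of its top half. So the link from line 6 of Algorithm 1 gives

$$\|[f]\mu_\sigma-\nu_\pi\|\le\zeta+\eta\le2\zeta.$$

Comparison (c) gives

$$\mathrm E_p\|[XH_p](\mu_\sigma-\mu_{\sigma_u})\|\le2\zeta+4\eta\le3\zeta.$$

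The difference is $4K$-sparse, so (4) gives $\|\mu_\sigma-\mu_{\sigma_u}\|\le6\zeta$.

Assign to $u$ the measure $\mu_{\sigma_u}$ with the padding projected away, and keep the measures on the old ports. This assignment is $2K$-sparse, and its defect is at most $8\zeta\le t^3\eta$. ∎

### Proof of Theorem 1

Let the formula have at most $n$ variables and at most $n$ clauses. We may assume that $\alpha$ is rational. Set

$$k=\lceil(250/\alpha)\log_2n\rceil,\qquad M=2^k,\qquad K=\lfloor M/(5n^3)\rfloor.$$

*The initial system.* Take one node with labels $x\in\mathbb F_2^n$, linked to the root by the zero map. Apply Lemma 1 with $j=\lceil4\log_2n\rceil$ and $b=n$. This gives a $\frac14$-lossless family $x\mapsto xH_p$ with at most $4n^8$ seeds.

For each clause and each seed $p$, add a port. Its link reads the variables of the clause together with $xH_p$. Its label set consists of the strings whose clause bits satisfy the clause. The system has size at most $n^{10}$, and it is satisfiable if the formula is.

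Suppose the formula is unsatisfiable. Consider an $M$-sparse assignment with node measure $\mu$ and defect $\eta$. The root link gives $\|\mu\|\ge1-\eta$. For some clause, the restriction $\mu^-$ of $\mu$ to the strings violating that clause has norm at least $\|\mu\|/n$. The ports of that clause put no mass on violating labels, so $\|[xH_p]\mu^-\|\le\eta$ for every $p$. By (4), $(1-\eta)/n\le2\eta$. Hence

$$\eta\ge1/(3n).\tag{13}$$

*Iterating.* Choose a constant $t_*\ge t_0$ such that

$$6\sum_{i\ge0}t_*^{-0.1(3/2)^i}\le\alpha/2.$$

Put $t_1=n$ and $t_{i+1}=\lfloor t_i^{2/3}\rfloor$. Run Algorithm 1 with $t=t_1,t_2,\dots$ as long as $t_i\ge t_*$. Over the $I$ rounds performed,

$$2^I\le\prod_it_i\le n^3,\qquad6\sum_it_i^{-0.1}\le\alpha/2.$$

By Lemma 2, the final system has width at most $t_*\ell=O(\log n)$ and size $S\le n^{88}M^{\alpha/2}$. It is satisfiable if the formula is.

Since $5\cdot2^IK\le M$, part 3 of Lemma 2 applies in every round. A $K$-sparse assignment of defect $\eta$ for the final system thus gives an $M$-sparse assignment of defect at most $n^9\eta$ for the initial one. If the formula is unsatisfiable, (13) gives

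$$\eta\ge1/(3n^{10}).\tag{14}$$

*The matrix.* Introduce variables $\mu_u(x)$ and $\nu_\pi(y)$ for all labels of the final system. The first equation sets the root variable to $1$.

For a link $(u,f,\pi)$, identify $V_u$ with $\mathbb F_2^w$. Introduce variables $g(y,v)$ for all $y\in\mathbb F_2^\ell$ and all binary strings $v$ of length at most $w$. Impose the equations

$$\begin{aligned}
g(y,v)&=\mathbf 1[f(v)=y]\,\mu_u(v)&&(|v|=w),\\
g(y,v)&=g(y,v0)+g(y,v1)&&(|v|<w),\\
g(y,\varnothing)&=\nu_\pi(y),
\end{aligned}$$

where $\nu_\pi(y)$ is read as $0$ for $y\notin\Omega_\pi$. Together these equations form a system $A\mathbf z=\mathbf e_1$ of polynomial size. Each row has at most three nonzeros, and each column has at most $S+1$.

Set $s=n^{21}S$. Since $K\ge M/n^4$ and $M^{\alpha/2}\ge n^{125}$,

$$s\le n^{109}M^{\alpha/2}\le K^\alpha.$$

If the formula is satisfiable, point masses on satisfying labels give a $0/1$ solution. It has at most $S(t_*\ell+3)\le s$ ones.

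Otherwise, let $\mathbf z$ be $K$-sparse and put $\Delta=\|A\mathbf z-\mathbf e_1\|_1$. Summing the equations of a link shows that $\|[f]\mu_u-\nu_\pi\|\le\Delta$. If $\Delta\le1/2$, the root variable is at least $1/2$. Dividing by it gives a $K$-sparse assignment of defect at most $2\Delta$. So (14) gives $\Delta\ge1/(6n^{10})$, and this also holds trivially if $\Delta>1/2$.

The residual has at most $K(S+1)+1\le4KS$ nonzero entries. By the Cauchy–Schwarz inequality,

$$\|A\mathbf z-\mathbf e_1\|_2^2\ge\frac{\Delta^2}{4KS}\ge\frac1{144n^{20}SK}\ge\frac1{sK}.\qquad∎$$

### Proof of Theorem 2

Apply Theorem 1 with $\alpha=\gamma/(2C+10)$. Pad $A$ with zero rows until the number of rows is a power of two. Let $\mathbf g$ be a uniformly random row of the Hadamard matrix of that order, so that $\mathrm E[\mathbf g\mathbf g^\top]=I$. Define

$$\mathbf x=A^\top\mathbf g/s,\qquad y=g_1/s^2.\tag{15}$$

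The column bound on $A$ gives $\mathbf x\in[-1,1]^d$. Moreover,

$$L(\mathbf w)=s^{-4}\|A(s\mathbf w)-\mathbf e_1\|_2^2.$$

Run the algorithm with $\epsilon=1/(2s^5K)$, stopping it at its time bound. Accept if its output is $K$-sparse and has loss at most $\epsilon$.

If the formula is unsatisfiable, no such output exists. If it is satisfiable, then $\mathbf w_*=\mathbf z/s$ meets the promise. The output then has loss at most $\epsilon$ and support size at most

$$2C(\log d)^Cs^{C+5}K^{1-\gamma}\le2C(\log d)^CK^{1-\gamma/2}\le K$$

for large $n$. This decides 3-SAT, with one-sided error if the algorithm is randomized. ∎

For Remark 2, first take $\mathbf g$ standard Gaussian in (15). This leaves $L$ unchanged, and the best predictor of $y$ from any set of features is now linear. So a set of at most $K$ features permitting error $\epsilon$ exists only in the satisfiable case, and least squares verifies such a set.

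Next take $\mathbf g$ to have independent random signs. Khintchine's inequality gives $\mathrm E|\mathbf w^\top\mathbf x-y|\ge\sqrt{L(\mathbf w)/2}$. Absolute loss at most $(4s^5K)^{-1/2}$ therefore implies $L\le1/(2s^5K)$. The same acceptance test applies, with $\alpha$ halved.

### Proof of Theorem 3

Use the same $\alpha$, and set

$$\lambda=\frac1{2s\lceil\sqrt K\rceil},\qquad X=\begin{pmatrix}A\\\lambda I\end{pmatrix},\qquad\mathbf y=\begin{pmatrix}\mathbf e_1\\0\end{pmatrix},\qquad\epsilon=\frac1{4sK}.$$

The row and column bounds give $\|A\|_{\mathrm{op}}^2\le3s$. Hence $\kappa\le1+3s/\lambda^2\le49s^3K$, and the promised support size is at most $K$ for large $n$.

If the formula is satisfiable, the best $s$-sparse value is at most $\lambda^2s\le\epsilon$. The output then has value at most $1/(2sK)$. Otherwise, every $K$-sparse vector has value at least $1/(sK)$. Checking the sparsity and the value of the output decides 3-SAT, again with one-sided error in the randomized case. ∎

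## Conclusions

Unless P = NP, the exponent one in the support bounds $O(1/\epsilon)$ and $O(s\kappa)$ is optimal for polynomial-time algorithms. This holds even when a far sparser model exists and polynomial losses in its sparsity are allowed.

Our hard instances have $1/\epsilon$ and $\kappa$ equal to small powers of $d$. We leave open whether the condition number bound is also NP-hard to improve when $\kappa$ is a large constant. The theorems concern support size, and they do not settle the sample complexity question of Li et al. for learners allowed $1/\epsilon$ or more features.

## References

Axiotis, K., and Sviridenko, M. 2021. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research* 22.

Ben-Sasson, E., and Sudan, M. 2008. Short PCPs with polylog query complexity. *SIAM Journal on Computing* 38(2).

Berinde, R.; Gilbert, A.; Indyk, P.; Karloff, H.; and Strauss, M. 2008. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Allerton Conference*.

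Bhattiprolu, V. 2026. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531.

Cheraghchi, M. 2010. *Applications of Derandomization Theory in Coding*. Ph.D. thesis, EPFL.

Dinur, I.; Kindler, G.; Raz, R.; and Safra, S. 2003. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica* 23(2).

Foster, D.; Karloff, H.; and Thaler, J. 2015. Variable selection is hard. In *COLT*.

Guruswami, V.; Umans, C.; and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4).

Li, Z.; Yang, T.; Zhang, L.; and Jin, R. 2017. A two-stage approach for learning a sparse model with sharp excess risk analysis. In *AAAI*.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan, B. K. 1995. Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24(2).

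Needell, D., and Tropp, J. A. 2009. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis* 26(3).

OpenAI. 2026. Ten advances in mathematics and theoretical computer science. Manuscript; cited from memory and not used in the proofs.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Polishchuk, A., and Spielman, D. A. 1994. Nearly-linear size holographic proofs. In *STOC*.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20(6).

Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54.
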